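# A Common Clock for a Class of First Order Primal-Dual Algorithms with a Strongly Convex Fidelity Term

Claude

*Autonomous unpublished manuscript*

## Abstract

In a total variation (TV) denoising experiment of Esser, Zhang and Chan, nine runs of four algorithms take between 430 and 15860 iterations. In all nine, the iteration count times the dual step size lies between 198 and 226. We ask whether this product belongs to the problem rather than to the algorithm.

We study $\min J(Au)+H(u)$ with $J$ convex and $H$ smooth and strongly convex. We prove that gradient projection, ADMM, PDHG and its two modifications, with fixed step sizes in explicit ranges, stay for all time within a bounded number of initial step lengths of one dual gradient flow. The steps need not be small, and the bound does not depend on $J$ or on the dimension. If $J$ is a norm and the worst case dual error of the flow decays no faster than a power, then the worst case dual errors of all five methods agree to leading order, including the constant. For a single starting point the product is independent of the algorithm up to explicit error terms, and an example shows that these terms can dominate at high accuracy.

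## 1 Introduction

Esser, Zhang and Chan [7] placed several methods in one framework: the primal-dual hybrid gradient method (PDHG) of Zhu and Chan [20], its modifications PDHGMu and PDHGMp, the alternating direction method of multipliers (ADMM), and gradient projection on the dual. Their Table 1 lists iteration counts $N$ for TV denoising, and it contains a regularity on which they do not comment. At the tightest tolerance:

- gradient projection with dual step $\delta=.0132$ takes 15860 iterations;
- ADMM with $\delta=.025$ takes 7951;
- PDHGMu with $\delta=.125$ takes 1768;
- PDHG with $\delta=.5$ takes 430.

The products $\delta N$ are 209, 199, 221 and 215. The primal step size, the extrapolation and the Poisson solve in ADMM appear to make almost no difference. Is $\delta N$ a property of the problem, and in what sense?

We show that the common clock is the time of the gradient flow of the dual functional. Assume that the fidelity term is smooth and strongly convex and that the fixed step sizes satisfy the conditions of Section 2.2. Each method then has a *lag* $\ell$, an explicit function of its parameters. Its $k$th iterate differs from the flow at time $k\delta$ by at most a constant times $\ell$ times the initial speed, for every $k$ (Theorem 5.1).

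Two comparisons follow. From a common starting point, each method needs the same dual time as the flow, up to a small change of tolerance and an explicit additive term (Theorem 5.3). In the worst case over starting points, when the regularizer is a norm, the ratio of a method's dual error to that of the flow approaches one throughout any phase in which the latter decays no faster than a power (Theorem 6.1). So on a given problem of this kind, neither extrapolation nor any admissible primal preconditioner changes even the leading constant.

Continuous models of splitting methods go back to Lions and Mercier [13]; see [8, 14] for ADMM and PDHG. They are derived by letting the step size tend to zero. The asymptotic equivalence theory surveyed in [18] transfers qualitative convergence properties between flows and iterations. The closest quantitative result is the estimate of Nochetto, Savaré and Verdi [17] for the implicit Euler scheme. It is uniform in time, and we use their argument. Applied here, however, that scheme solves a problem of the same kind as the original at every step. The main task is to show that one inexpensive primal update per step suffices over an infinite horizon.

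The usual rate analyses, such as [5, 6, 15], bound each method over a class of problems and do not compare two methods on the same problem. Kang and Yang [11] find a drift proportional to the penalty parameter in a local model of ADMM for semidefinite programs, and leave the error of that model open. Without strong convexity, different splitting methods can have different orders of convergence on one problem [1].

Unmodified PDHG needs a separate argument. The analyses in [3, 7, 9] vary the step sizes or bound $\delta$ in terms of the modulus of convexity, and [16] treats matrix games. None covers the fixed step PDHG runs in the table. We use a multiplier of the type introduced by Zames and Falb [19] and applied to optimization methods in [12].

Section 2 puts the algorithms in a common form. Section 3 interprets them as inexact proximal methods, and Section 4 bounds the total inexactness. Sections 5 and 6 contain the comparison theorems. Section 7 returns to the table and states what remains unexplained.

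## 2 Background and Notation

### 2.1 The Dual Flow

We consider

$$\min_{u\in\mathbb R^m}F_P(u),\qquad F_P(u)=J(Au)+H(u),\tag{P}$$

where $A\in\mathbb R^{n\times m}$, $J$ is closed, proper and convex, and $H$ is $\lambda$-strongly convex with $\Lambda$-Lipschitz gradient. We assume that $F_P$ is finite somewhere and call its minimizer $u^*$. In TV denoising, $J$ is a norm, $A=D$ is the discrete gradient, and $H(u)=\frac\lambda2\|u-f\|^2$, so that $\Lambda=\lambda$. Deblurring with an injective blur is also included.

Define the dual error and the image associated with $p$ by

$$\Phi(p)=J^*(p)+H^*(-A^Tp)+F_P(u^*),\qquad U(p)=\nabla H^*(-A^Tp).$$

Fenchel duality gives $\inf\Phi=0$. The infimum need not be attained. By strong convexity,

$$\frac\lambda2\|u-U(p)\|^2\le H(u)+H^*(-A^Tp)+\langle Au,p\rangle\le\frac1{2\lambda}\|\nabla H(u)+A^Tp\|^2.\tag{1}$$

The *dual flow* is $\dot q\in-\partial\Phi(q)$. We use the following facts from [4]. There is a unique solution from each point of $\operatorname{dom}\Phi$. Its right speed equals $\operatorname{dist}(0,\partial\Phi(q(t)))$ and is nonincreasing. Also $\frac d{dt}\Phi(q)=-\|\dot q\|^2$, so $\Phi(q(t))$ is continuous, convex and nonincreasing. Finally, for all $y$ and all $\tau>0$,

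$$\Phi(q(t+\tau))\le\Phi(y)+\frac{\|q(t)-y\|^2}{2\tau}.\tag{2}$$

### 2.2 A Common Form for the Algorithms

Let $\Delta$ denote the backward difference in $k$, and write $a^k=\Delta u^k$, $b^k=\Delta p^k$ and $\Phi_k=\Phi(p^k)$. A *run* is a sequence $(u^k,p^k)_{k\ge0}$ that satisfies the following for $k\ge1$.

---

**Algorithm: Common Form**

$$p^k=\operatorname{prox}_{\delta J^*}\big(p^{k-1}+\delta A\bar u^k\big),\qquad \bar u^k=u^k-\mu a^k,\tag{3a}$$

$$\nabla H(u^k)=-A^T(p^k+\nu b^k)-Ma^k.\tag{3b}$$

---

Step (3b) comes first when $\nu=-1$, and step (3a) comes first when $\mu=1$. Fix $0<\chi<2$. We call the parameters *admissible* in the following cases.

| Case | $(\mu,\nu)$ | $M$ | Condition |
|---|---|---|---|
| I | $(0,-1)$ | $0$ | $\delta\Vert A\Vert^2\le\chi\lambda$ |
| II | $(0,-1)$ | $I/\alpha$ | $\alpha\delta\Vert A\Vert^2\le\chi$ |
| III | $(1,1)$ or $(-1,-1)$ | symmetric | $M\succeq\delta A^TA$ |

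Up to a shift of the index of $u$, Case I is gradient projection (PFBS on the dual in [7]) and Case II is PDHG. Case III with $M=I/\alpha$ is PDHGMp for $\mu=1$ and PDHGMu for $\mu=-1$.

Eliminating the split variable $w$ from ADMM, equation (34) of [7], gives Case III with $\mu=1$ and $M=\delta A^TA$. Thus ADMM is admissible for every $\delta$. If its two blocks are updated in the opposite order, one obtains $\mu=-1$ in the dual variable $p^{k-1}+\delta(Au^{k-1}-w^k)$.

Define a dimensionless parameter $\kappa$, the lag $\ell$ and the step length $\sigma_k$ by

$$\kappa=\frac{\Lambda+\|M\|}{\lambda},\qquad \ell=\kappa\delta,\qquad \sigma_k^2=\|b^k\|^2+\delta\langle(M+\lambda I)a^k,a^k\rangle .$$

In every admissible case $\kappa\ge1$ and $\delta\|A\|^2\le2\kappa\lambda$.

A start is *standard* if $p^0\in\operatorname{dom}\Phi$ and $u^0=U(p^0)$. The start $p^0=0$, $u^0=f$ of [7] is standard. Throughout, $C$ denotes constants that depend only on $\chi$. In Case III they are absolute.

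## 3 Interpretation as an Inexact Proximal Method on the Dual

Section 5 of [7] interprets PDHG as an explicit $\epsilon$-gradient method. We use an implicit version of that idea, with errors

$$\gamma_k=H(\bar u^k)+H^*(-A^Tp^k)+\langle A\bar u^k,p^k\rangle\ge0.$$

The two lemmas of this section hold for all step sizes.

**Lemma 3.1.** *For $k\ge1$ and every $y$,*

$$\Phi(y)\ge\Phi_k-\frac1\delta\langle b^k,y-p^k\rangle-\gamma_k+\frac\lambda2\|\bar u^k-U(y)\|^2.\tag{4}$$

*In particular,*

$$\Phi_{k-1}-\Phi_k\ge\frac1\delta\|b^k\|^2-\gamma_k,\tag{5}$$

$$\Phi_k-\Phi(y)\le\frac{\|p^{k-1}-y\|^2-\|p^k-y\|^2}{2\delta}+\gamma_k.\tag{6}$$

*Proof.* By (3a), $J^*(y)\ge J^*(p^k)+\langle A\bar u^k-b^k/\delta,\,y-p^k\rangle$. Adding the left inequality of (1) at $(\bar u^k,y)$ gives (4). The choice $y=p^{k-1}$ gives (5), and expanding the inner product gives (6). □

For $k=0$, we let $(b^0,\gamma_0)$ be any pair for which (4) holds without its last term.

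**Lemma 3.2.** *Let $K\ge0$, and let $q$ be the flow with $q(K\delta)=p^K$. For all $N\ge K$,*

$$\|p^N-q(N\delta)\|^2+\lambda\int_{K\delta}^{N\delta}\|\bar u^{\lceil t/\delta\rceil}-U(q(t))\|^2dt\le\frac12\|b^K\|^2+3\delta\sum_{k\ge K}\gamma_k.\tag{7}$$

*Proof.* We follow [17]. On $((k-1)\delta,k\delta)$ set $\tau=k-t/\delta$ and $P=p^k-\tau b^k$. Then

$$\frac d{dt}\frac12\|P-q\|^2=\frac1\delta\langle b^k,p^k-q\rangle-\frac\tau\delta\|b^k\|^2+\langle-\dot q,P-q\rangle.$$

The last term is at most $\Phi(P)-\Phi(q)\le\Phi_k+\tau(\Phi_{k-1}-\Phi_k)-\Phi(q)$. Using (4) with $y=q(t)$ for the first term, we obtain

$$\frac d{dt}\frac12\|P-q\|^2+\frac\lambda2\|\bar u^k-U(q)\|^2\le\gamma_k+\tau\Big(\Phi_{k-1}-\Phi_k-\frac1\delta\|b^k\|^2\Big).$$

By (4) at index $k-1$ with $y=p^k$, the parenthesis is at most

$$\gamma_{k-1}+\frac1\delta\langle b^{k-1}-b^k,b^k\rangle\le\gamma_{k-1}+\frac{\|b^{k-1}\|^2-\|b^k\|^2}{2\delta}.$$

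Integrate, using $\int\tau\,dt=\delta/2$, and sum over $k$. □

## 4 Summability of the Errors

The sum in (7) runs over the entire future. The next result bounds it by a single step, however slowly the run converges.

**Theorem 4.1.** *For every admissible run and every $K\ge1$,*

$$\delta\lambda\sum_{k\ge K}\|a^k\|^2\le C\sigma_K^2,\qquad \delta\sum_{k\ge K}\gamma_k\le C\kappa^2\sigma_K^2.\tag{8}$$

The proof occupies this section. We shift indices so that $K=0$ and (3) holds for $k\ge0$. The term $\delta\lambda\|a^0\|^2$ is at most $\sigma_0^2$ by definition.

Let $r^k=\nabla H(\bar u^k)+A^Tp^k$, so that $\gamma_k\le\|r^k\|^2/(2\lambda)$ by (1). If $\nu=-1$, then $r^k=\nabla H(\bar u^k)-\nabla H(u^{k+1})-Ma^{k+1}$, and hence

$$\gamma_k\le\kappa^2\lambda\big(\|a^k\|^2+\|a^{k+1}\|^2\big).\tag{9}$$

For $\nu=-1$ it therefore suffices to prove the first bound in (8).

### 4.1 Gradient Projection, ADMM and Modified PDHG

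Monotonicity of $\partial J^*$ and strong monotonicity of $\nabla H$, applied at consecutive iterates, give for $k\ge1$

$$\lambda\|a^k\|^2+\frac1\delta\langle\Delta b^k,b^k\rangle+\langle M\Delta a^k,a^k\rangle+\mu\langle A\Delta a^k,b^k\rangle+\nu\langle Aa^k,\Delta b^k\rangle\le0.\tag{10}$$

In Case I, we use $\langle Aa^k,\Delta b^k\rangle\le\frac\delta2\|Aa^k\|^2+\frac1{2\delta}\|\Delta b^k\|^2$. This gives

$$(2-\chi)\delta\lambda\|a^k\|^2\le\|b^{k-1}\|^2-\|b^k\|^2,$$

which sums to the required bound.

In Case III, we use the known monotonicity of the residual [10, 15] and keep the strong convexity term. For $x=(a,b)$ let

$$Q(x)=\frac1\delta\|b+\mu\delta Aa\|^2+\langle(M-\delta A^TA)a,a\rangle\ge0.$$

Then (10) reads $Q(x^k)+Q(\Delta x^k)+2\lambda\|a^k\|^2\le Q(x^{k-1})$. Therefore

$$\sum_{k\ge1}\big(Q(\Delta x^k)+2\lambda\|a^k\|^2\big)\le Q(x^0)\le2\sigma_0^2/\delta.\tag{11}$$

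It remains to bound $r^k$ when $\mu=\nu=1$. For $k\ge1$ we have $r^k=A^T\Delta b^k-Ma^{k-1}$. Since $\delta\|A\|^2\le\|M\|\le\kappa\lambda$,

$$\|r^k\|\le\sqrt{\kappa\lambda Q(\Delta x^k)}+2\kappa\lambda\big(\|a^k\|+\|a^{k-1}\|\big).$$

Also $r^0=\nabla H(u^{-1})-\nabla H(u^0)-A^Tb^0-Ma^0$, so $\delta\gamma_0\le C\kappa^2\sigma_0^2$. With (11), this proves (8) in Case III.

### 4.2 Unmodified PDHG

In Case II we combine subgradient inequalities between all pairs of iterates. The weights come from the following lemma.

**Lemma 4.2.** *There are numbers $h_i\ge0$, $i\in\mathbb Z\setminus\{0\}$, depending only on $\chi$, with $h_{-1}>0$, $\sum i^2h_i<\infty$ and $\sum ih_i=0$, such that*

$$\psi(\omega)=\sum_ih_i\Big(\sin\frac\omega2-\sin\big((i+\tfrac12)\omega\big)\Big)\tag{12}$$

*is nonnegative on $[0,2\pi]$ and vanishes there whenever $2\sin(\omega/2)<\sqrt\chi$.*

*Proof.* Extend $\max(-\cos\omega,0)$ from $[0,2\pi]$ to an odd $4\pi$-periodic function. With $\xi_j=j+\frac12$, its Fourier series is

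$$\sum_{j\ge0}\frac{2\sin(\pi\xi_j/2)}{\pi(1-\xi_j^2)}\,\sin\xi_j\omega.$$

We have $|\sin(\pi\xi_j/2)|=1/\sqrt2$ for all $j$, and

$$\sum_{j\ge1}\frac1{\xi_j^2-1}=\frac43=\frac1{1-\xi_0^2}.$$

So the first coefficient equals the sum of the absolute values of the others.

Choose $0<\varepsilon<\pi/4$ with $2\sin(\pi/4-\varepsilon)\ge\sqrt\chi$. Convolve the function twice with the uniform density on $[-\varepsilon,\varepsilon]$, and call the result $\psi=\sum_{j\ge0}\psi_j\sin\xi_j\omega$. It has the required sign and support.

Convolution multiplies the $j$th coefficient by $(\sin(\xi_j\varepsilon)/(\xi_j\varepsilon))^2$. This factor is strictly largest at $j=0$, because $|\sin((2j+1)\varepsilon/2)|<(2j+1)\sin(\varepsilon/2)$ for $j\ge1$. Hence $\psi_0>\sum_{j\ge1}|\psi_j|$ and $\psi_j=O(j^{-4})$.

For $j\ge1$ set $h_j=\max(-\psi_j,0)$ and $h_{-1-j}=\max(\psi_j,0)$, and set $2h_{-1}=\psi_0-\sum_{j\ge1}|\psi_j|$. Then (12) holds, and $\sum ih_i=-\psi'(0)=0$. □

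*Proof of Theorem 4.1 in Case II.* Put $z^k=(u^k,p^k)$, $x^k=(a^k,b^k)$ and $F(z)=H(u)+J^*(p)$. Let $g^k\in\partial F(z^k)$ be the subgradient supplied by (3). For $k\ge1$ define

$$d_k=F(z^{k-1})-F(z^k)+\langle g^k,x^k\rangle\ge\frac\lambda2\|a^k\|^2.$$

Replacing $(u,p)$ by $(u/\sqrt\alpha,p/\sqrt\delta)$ leaves $d_k$ unchanged. We may therefore take $\alpha=\delta=1$ and $\|A\|^2\le\chi$, and it suffices to prove

$$\sum_{k\ge1}d_k\le C\|x^0\|^2.\tag{13}$$

In these variables,

$$\Delta g^k=-\Delta x^k+(-A^Tb^{k-1},\,Aa^k),\qquad k\ge1.\tag{14}$$

*Step 1: the $d_k$ control the steps.* Let $W_k=\|x^k\|^2-\langle Aa^k,b^k\rangle$, which is at least $(1-\sqrt\chi/2)\|x^k\|^2$. By (14),

$$W_{k-1}-W_k=\langle\Delta g^k,x^k+x^{k-1}\rangle.$$

For $k\ge2$, convexity gives $\langle g^k,x^k+x^{k-1}\rangle\ge F(z^k)-F(z^{k-2})$ and $\langle g^{k-1},x^k\rangle\le F(z^k)-F(z^{k-1})$. With the definition of $d_{k-1}$, these yield $W_k\le W_{k-1}+d_{k-1}$. Also $\langle\Delta g^1,x^1\rangle\ge0$ gives $W_1\le3\|x^0\|\|x^1\|$. Therefore

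$$\sup_k\|x^k\|^2\le C\Big(\|x^0\|^2+\sum_{k\ge1}d_k\Big).\tag{15}$$

*Step 2: the steps control the $d_k$.* Fix $N$. In this step only, extend $(z^k,g^k)_{0\le k\le N}$ to $\mathbb Z$ by its end values. Let $\tilde x^k=(\tilde a^k,\tilde b^k)$ and $e^k$ be the increments of the extended sequences $z$ and $g$. They vanish outside $1\le k\le N$. Define

$$B_i=\sum_{k\in\mathbb Z}\big(F(z^{k+i})-F(z^k)-\langle g^k,z^{k+i}-z^k\rangle\big)\ge0,\qquad c_l=\sum_k\langle e^{k-l},\tilde x^k\rangle.$$

Then $B_{-1}=\sum_{k=1}^Nd_k$. Expanding the differences of $z$ and $g$ in increments gives, for $i\ge1$,

$$B_i=-iB_{-1}+\sum_{l=0}^{i-1}(i-l)c_l,\qquad B_{-i}=iB_{-1}+\sum_{l=1}^{i-1}(i-l)c_{-l}.$$

Since $\sum ih_i=0$, it follows that $\sum_ih_iB_i=\sum_lR_lc_l$, where

$$R_l=\sum_{i>l}(i-l)h_i\quad(l\ge0),\qquad R_{-l}=\sum_{i>l}(i-l)h_{-i}\quad(l\ge1).$$

The nonnegative sequence $R$ has sum at most $\sum i^2h_i$. Its centered second difference is $h_l$ at $l\ne0$ and $-\sum h_i$ at $l=0$. With the convention $\hat R(\omega)=\sum_lR_l\mathrm e^{-\mathrm il\omega}$, this means

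$$4\sin^2(\omega/2)\,\hat R=\sum_lh_l(1-\mathrm e^{-\mathrm il\omega}),\qquad\text{so}\qquad \operatorname{Im}\big(\mathrm e^{-\mathrm i\omega/2}\hat R\big)=-\frac{\psi(\omega)}{4\sin^2(\omega/2)}.$$

By (14), $e^k=v^k+y^k$, where $v^k=-\Delta\tilde x^k+(-A^T\tilde b^{k-1},A\tilde a^k)$. The boundary term $y^k$ vanishes except at $k=1$ and $k=N+1$, where its norms are at most $3\|x^0\|$ and $3\|x^N\|$.

Let $\hat x=(\hat a,\hat b)$ be the transform of $\tilde x$, and take complex inner products to be linear in the first argument. Then

$$\langle\hat v,\hat x\rangle=-2\mathrm i\,\mathrm e^{-\mathrm i\omega/2}Z,\qquad Z=\sin\frac\omega2\,\|\hat x\|^2-\operatorname{Im}\big(\mathrm e^{\mathrm i\omega/2}\langle A\hat a,\hat b\rangle\big).$$

Since $|\langle A\hat a,\hat b\rangle|\le\frac{\sqrt\chi}2\|\hat x\|^2$, we have $Z\ge0$ at every point of $[0,2\pi]$ where $\psi>0$. By Parseval's identity, the contribution of $v$ to $\sum R_lc_l$ is

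$$\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\big(\hat R\,\langle\hat v,\hat x\rangle\big)\,d\omega=-\frac1{2\pi}\int_0^{2\pi}\frac{\psi Z}{2\sin^2(\omega/2)}\,d\omega\le0.$$

Only the contribution of $y$ remains, so

$$h_{-1}\sum_{k=1}^Nd_k\le C\big(\|x^0\|+\|x^N\|\big)\max_{1\le k\le N}\|x^k\|.\tag{16}$$

*Step 3: removal of the terminal term.* Suppose first that $\operatorname{dom}J^*$ is bounded. Then $p^k$ is bounded. So is $u^k$, because the proximal map of $H$ is a strict contraction. By (16), $\sum d_k<\infty$, and hence $\sum\|a^k\|^2<\infty$. Now (9) and (5) give $\sum\|b^k\|^2<\infty$, so $x^N\to0$. Letting $N\to\infty$ in (16) and using (15), we get

$$\sum d_k\le C\|x^0\|\Big(\|x^0\|^2+\sum d_k\Big)^{1/2},$$

which implies (13).

For general $J$, fix $N$ and add to $J^*$ the indicator of a ball containing $p^0,\dots,p^N$. The run up to index $N$ is also a run for the modified problem, with the same $d_1,\dots,d_N$. The constant in (13) does not depend on the ball, so (13) holds in general. □

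## 5 Comparison with the Dual Flow

### 5.1 Trajectories

**Theorem 5.1.** *For an admissible run, let $q$ be the flow with $q(K\delta)=p^K$. Then*

$$\sup_{k\ge K}\|p^k-q(k\delta)\|\le\eta,\qquad \lambda\int_{K\delta}^\infty\|\bar u^{\lceil t/\delta\rceil}-U(q(t))\|^2dt\le\eta^2,\qquad 3\delta\sum_{k>K}\gamma_k\le\eta^2$$

*in each of the following situations:*

*(a) The start is arbitrary, $K\ge1$, and $\eta=C\kappa\sigma_K$.*

*(b) The start is standard, $K=0$, and*

$$\eta^2=C\min\{\ell^2s^2,\ \kappa^2\ell\,\Phi(p^0)\},\qquad s=\operatorname{dist}(0,\partial\Phi(p^0)).$$

*Proof.* Part (a) follows from Lemma 3.2 and Theorem 4.1.

For (b), we first bound $\sigma_1$. If $\nu=-1$, a standard start gives $a^1=0$. If $\nu=1$, then $\nabla H(u^1)-\nabla H(u^0)+Ma^1=-2A^Tb^1$, and pairing with $a^1$ gives $\delta\langle(M+\lambda I)a^1,a^1\rangle\le4\|b^1\|^2$. In both cases,

$$\sigma_1^2\le5\|b^1\|^2,\qquad p^1=\operatorname{prox}_{\delta J^*}(p^0+\delta Au^0).$$

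If $s<\infty$, choose $g\in\partial\Phi(p^0)$ of norm $s$. Then $p^0=\operatorname{prox}_{\delta J^*}(p^0+\delta Au^0+\delta g)$, so $\|b^1\|\le\delta s$. Lemma 3.2 with $(b^0,\gamma_0)=(-\delta g,0)$, together with Theorem 4.1, gives the first value of $\eta$.

For the second, let $G(p)=J^*(p)+J(Au^*)-\langle Au^*,p\rangle\ge0$. By (1), $\Phi_0\ge G(p^0)+\frac\lambda2\|u^0-u^*\|^2$. The subgradient inequality for $J^*$ at $p^1$ gives $\|b^1\|^2/\delta\le G(p^0)+\langle A(u^0-u^*),b^1\rangle$. Hence

$$\frac{\|b^1\|^2}\delta\le2G(p^0)+\delta\|A\|^2\|u^0-u^*\|^2\le4\kappa\Phi_0.\tag{17}$$

Now use Lemma 3.2 with $(b^0,\gamma_0)=(0,\Phi_0)$, together with Theorem 4.1. □

The order $\ell s$ cannot be improved for PDHG or PDHGMu. Take $m=n=1$, $J^*=0$, $H=\lambda u^2/2$, $A^2=\lambda/\ell$ and the standard start with $p^0=1$. Then $\ell s=1$ and $q(t)=\mathrm e^{-t/\ell}$. In the variables $p$ and $y=-\ell Au$, with time measured in units of $\ell$, both methods are consistent one-step schemes of step $1/\kappa$ for

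$$p'=-y,\qquad y'=p-y.$$

As $\kappa\to\infty$ they approach a solution of $p''+p'+p=0$, which differs from the flow by a fixed amount.

The theorem also needs more than monotonicity. If $\partial J^*$ is replaced by the generator of an arbitrarily slow rotation and $A=0$, then the iterates tend to zero while the flow stays on a circle.

One consequence is that a large primal-dual step reproduces many steps of gradient projection.

**Corollary 5.2.** *Let $\Lambda=\lambda$ and $\delta_0=\lambda/\|A\|^2$, and let $j\ge1$ be an integer. Let $\hat p^k$ be gradient projection with step $\delta_0$. Let $p^k$ be PDHG, PDHGMu, PDHGMp or ADMM with $\delta=j\delta_0$ and, where applicable, $\alpha=1/(j\lambda)$. From a common standard start,*

$$\|p^k-\hat p^{\,jk}\|\le Cj^2\delta_0s\qquad\text{for all }k,$$

*with an absolute constant $C$.*

*Proof.* The lags are $j(j+1)\delta_0$ and $\delta_0$, and we may take $\chi=1$. Compare both runs with the flow. □

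### 5.2 Iteration Counts

Let $N(\epsilon)$ be the first $k$ with $\Phi_k\le\epsilon$. Let $T(\epsilon)$ be the first time with $\Phi(q(t))\le\epsilon$, where $q(0)=p^0$. We allow $T(0)=\infty$.

**Theorem 5.3.** *For an admissible run with a standard start, let $\eta$ be as in Theorem 5.1(b). For $0<\zeta\le\epsilon$,*

$$T(\epsilon+\zeta)-\frac{\eta^2}{2\zeta}\ \le\ \delta N(\epsilon)\ \le\ T(\epsilon-\zeta)+\frac{\eta^2}\zeta+2\delta.\tag{18}$$

*If $\epsilon<\Phi_0$ and the speed of the flow is at least $v>0$ up to time $T(\epsilon)+\eta/v$, then*

$$|\delta N(\epsilon)-T(\epsilon)|\le C\ell\,\frac sv.\tag{19}$$

*Proof.* If $\eta=0$, then $p^0$ is optimal and there is nothing to prove. Otherwise, apply (2) with $t=\delta N(\epsilon)$, $y=p^{N(\epsilon)}$ and $\tau=\eta^2/(2\zeta)$. This gives the left inequality of (18).

For the right inequality, let $K=\lceil T(\epsilon-\zeta)/\delta\rceil$ and $y=q(K\delta)$. Summing (6) over the next $j$ steps gives

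$$j\delta\min_{K<k\le K+j}\big(\Phi_k-\Phi(y)\big)\le\frac12\eta^2+\delta\sum_{k\ge1}\gamma_k\le\eta^2.$$

Take $j=\lceil\eta^2/(\delta\zeta)\rceil$.

For (19), take $\zeta=\eta v$. Since $\frac d{dt}\Phi(q)\le-v^2$ on the stated interval, we have $\zeta\le\epsilon$, and both $T(\epsilon\pm\zeta)$ lie within $\eta/v$ of $T(\epsilon)$. So (18) bounds the difference by $2\eta/v+2\delta$, and $v\le s$. □

To gain one digit, take $\epsilon=\Phi_0/10$ and $\zeta=\epsilon/100$. Up to a one percent change of tolerance, every method then needs $T/\delta$ iterations with an additive error of $O(\kappa^3)$, however large $T$ is. While the speed stays comparable to its initial value, (19) reduces the error to $O(\kappa)$ iterations.

Over many digits, the additive term in (18) grows like $1/\epsilon$. This growth is unavoidable.

**Theorem 5.4.** *Let $\delta>1$. For every small $\epsilon$ there are a problem with $\lambda=\Lambda=\|A\|=1$ and a standard start with $s=1$ and $\Phi_0=\frac12$ such that $T(\epsilon')=\frac12\log\frac1{2\epsilon'}$ for all $0<\epsilon'\le\frac12$, while every admissible method with dual step $\delta$ has*

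$$\delta N(\epsilon)\ge\frac{(\delta-1)^2}{16\epsilon}.$$

*Proof.* Write $p=(x,y)$. Let $Au=(u,0)$, $H(u)=u^2/2$ and $c=4\epsilon/(\delta-1)$. Let $J^*(p)=c|y|$ if $x+y\ge0$, and $J^*(p)=\infty$ otherwise. On its domain, $\Phi=x^2/2+c|y|$. The flow from $p^0=(1,0)$ is $(\mathrm e^{-t},0)$.

Every method begins with $p^1=\operatorname{prox}_{\delta J^*}(1-\delta,0)$, so $y^1=(\delta-1-\delta c)/2$. The second component of $A\bar u^k$ is zero, and the constraint can only increase $y$. Hence $y^k\ge y^{k-1}-\delta c$, and $y^k\ge(\delta-1)/2-k\delta c$ for $k\ge1$. It follows that $\Phi_k>\epsilon$ as long as $k\delta c<(\delta-1)/4$. □

## 6 Worst Case Error Curves

In Theorem 5.4, the first step enters a slow region that this particular trajectory of the flow misses. Taking the worst case over starting points, for one fixed problem, removes this effect.

Assume in this section that $\Phi$ is bounded on $X=\operatorname{dom}J^*$. This holds whenever $J$ is a norm. Define

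$$\phi(t)=\sup_{q(0)\in X}\Phi(q(t)),\qquad \mathcal E_k=\sup_{\text{standard starts}}\Phi(p^k),$$

and write $\phi_k=\phi(k\delta)$. The function $\phi$ is convex and nonincreasing, and it depends only on the problem.

**Theorem 6.1.** *Suppose that $\phi_0>0$ and that, for some $L,\beta>0$ and $k_1\le\infty$,*

$$\phi_j\le L\Big(\frac{k+1}{j+1}\Big)^\beta\phi_k\qquad\text{for }0\le j\le k\le k_1.\tag{20}$$

*Then every admissible method satisfies*

$$\Big|\frac{\mathcal E_k}{\phi(k\delta)}-1\Big|\le c\,k^{-1/(2+\beta)}\qquad\text{for }1\le k\le k_1,$$

*where $c$ depends only on $\chi$, $\kappa$, $L$ and $\beta$.*

A finite $k_1$ covers a transient phase of power law decay, even if the convergence later becomes linear.

*Proof.* Below, $c$ denotes constants with the stated dependence. For a run with a standard start, put

$$V_k=\Phi_k+\sum_{i>k}\big(\gamma_i+\langle(M+\lambda I)a^i,a^i\rangle\big).$$

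By (5) and (8),

$$V_{k-1}-V_k\ge\sigma_k^2/\delta,\qquad \Phi_k\le V_k\le\Phi_k+c\,\sigma_K^2/\delta\quad(1\le K\le k+1).\tag{21}$$

Let $\bar V_k$ be the supremum of $V_k$ over standard starts. Then $\mathcal E_k\le\bar V_k\le\bar V_0\le c\phi_0$, where the last bound uses (17).

*Restarting the flow from the run.* Let $j\ge1$ and $k\ge2j+1$. By (21), some $K\in(j,2j]$ has $\sigma_K^2\le\delta V_j/j$. Take the flow with $q(K\delta)=p^K\in X$, and let $y=q((k-1)\delta)$. Then $\Phi(y)\le\phi_{k-2j-1}$. By (6) and Theorem 5.1(a), $\Phi_k\le\Phi(y)+c\,\sigma_K^2/\delta$. With (21), this gives

$$\bar V_k\le\phi_{k-2j-1}+c\,\bar V_j/j.\tag{22}$$

*Restarting the run from the flow.* Take any flow from $X$, and give the method the standard start at $p^0=q(2j\delta)$. The speed is nonincreasing, so $s^2\le\phi_j/(j\delta)$. Theorem 5.1(b) and (2) with $\tau=\delta$ give $\Phi(q((2j+k+1)\delta))\le\Phi_k+c\phi_j/j$. Hence

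$$\phi_{k+2j+1}\le\mathcal E_k+c\,\phi_j/j.\tag{23}$$

*A bound up to a constant.* For $8\le k\le k_1$, use (22) with $j=\lfloor k/8\rfloor$. By (20),

$$\frac{\bar V_k}{\phi_k}\le c+\frac ck\,\frac{\bar V_j}{\phi_j}.$$

Also $\bar V_k/\phi_k\le c\phi_0/\phi_k\le c(k+1)^\beta$, which handles bounded $k$. Induction now gives $\bar V_k\le c\phi_k$ for all $k\le k_1$. In particular, the theorem holds for $k$ below any constant with the stated dependence.

*The leading constant.* By convexity and (20), for large $k\le k_1$ and every $i\ge k/2$,

$$\phi_i-\phi_{i+1}\le c\,\phi_{\lfloor k/4\rfloor}/k\le c\,\phi_k/k.$$

If $2j+1\le k/2$, it follows that $|\phi_{k\pm(2j+1)}-\phi_k|\le c\,(j/k)\phi_k$. Combining this with (20), (22) and (23), we obtain

$$\Big|\frac{\mathcal E_k}{\phi_k}-1\Big|\le c\,\frac jk+\frac cj\Big(\frac kj\Big)^\beta.$$

Take $j=\lceil k^{(1+\beta)/(2+\beta)}\rceil$. □

For example, suppose that $\phi(t)\sim at^{-\beta}$ with $a>0$. Then the number $N^*(\epsilon)$ of iterations that guarantees dual error $\epsilon$ from every standard start satisfies

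$$\delta N^*(\epsilon)\sim(a/\epsilon)^{1/\beta}$$

for every admissible method. The right side does not involve $\delta$, $\alpha$, $M$ or the extrapolation.

For TV denoising, hypothesis (20) holds automatically unless the dual error grows quadratically.

**Corollary 6.2.** *Fix a TV denoising problem, and let $X^*$ be its set of dual solutions. Either $\Phi\ge c\operatorname{dist}(\cdot,X^*)^2$ for some $c>0$, or $\mathcal E_k/\phi(k\delta)\to1$ for every admissible method.*

*Proof.* The set $X$ is compact, and we may assume $X\ne X^*$. For small $r>0$ let

$$\theta(r)=\min\{\Phi(p):\operatorname{dist}(p,X^*)\ge r\}.$$

This function is positive and semialgebraic, so its Puiseux expansion gives $\theta(r)\sim ar^\rho$ with $a>0$ [2]. By compactness, $\Phi\ge c\operatorname{dist}(\cdot,X^*)^\rho$. If $\rho\le2$, the first alternative holds.

Let $\rho>2$ and $\beta=\rho/(\rho-2)$. Convexity gives $\Phi(q)\le\|\dot q\|\operatorname{dist}(q,X^*)$, so $\frac d{dt}\Phi(q)\le-c\,\Phi(q)^{2-2/\rho}$. Hence $\phi(t)=O(t^{-\beta})$.

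Conversely, start the flow at a minimizer for $\theta(r)$. In time $t$ it moves at most $\sqrt{t\theta(r)}$. Therefore $\phi\big(r^2/(4\theta(r))\big)\ge\theta(r/2)$, and $\phi(t)\ge ct^{-\beta}$ for large $t$. So (20) holds with $k_1=\infty$. □

## 7 Comparison with the Reported Experiments

The table lists all convergent fixed step runs in Table 1 of [7]. We computed the lags with $\lambda=.053$ and $\|D\|^2\approx8$, and performed no new experiments.

| Algorithm | $\alpha$ | $\delta$ | $\ell$ | $\delta N$, tol $10^{-4}$ | $N$, tol $10^{-6}$ | $\delta N$, tol $10^{-6}$ |
|---|---|---|---|---|---|---|
| Gradient projection | | .0132 | .013 | 9.9 | 15860 | 209.4 |
| PDHG | 5 | .025 | .12 | 10.1 | 8209 | 205.2 |
| PDHGMu | 5 | .025 | .12 | 9.9 | 8041 | 201.0 |
| ADMM | | .025 | .12 | 9.7 | 7951 | 198.8 |
| PDHG† | 5 | .1 | .48 | 10.8 | 2121 | 212.1 |
| PDHG | 1 | .125 | 2.5 | 21.6 | 1732 | 216.5 |
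| PDHGMu | 1 | .125 | 2.5 | 15.4 | 1768 | 221.0 |
| ADMM | | .125 | 2.5 | 12.5 | 1804 | 225.5 |
| PDHG† | 1 | .5 | 9.9 | 61.5 | 430 | 215.0 |
| PDHG | .2 | .624 | 59 | 239.0 | 899 | 561.0 |
| PDHGMu | .2 | .624 | 59 | 221.5 | 627 | 391.2 |
| ADMM | | .624 | 59 | 168.5 | 569 | 355.1 |
| PDHG† | .2 | 2.5 | 238 | 907.5 | 742 | 1855.0 |

At each tolerance, $\delta N$ is nearly constant among the runs whose lag is small relative to the common value, which is about 10 in one column and 210 in the other. It departs from that value as the lag becomes comparable to it. This is the pattern suggested by Theorem 5.1.

The theorems do not prove these particular numbers. The experiment uses one starting point and stops on the duality gap, whereas our counts concern the dual error. Theorem 5.4 shows that agreement from one starting point at high accuracy requires further information about the problem.

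Two ranges of parameters also remain outside our comparison theorems. The rows marked † have $\alpha\delta\|D\|^2\approx4$, and only the lemmas of Section 3 apply to them. The adaptive PDHGMu run of [7] has $\sum_k\delta_k\approx222$ at the tightest tolerance, so it too fits the law. Its lag grows in proportion to the elapsed dual time, and we do not have a proof that explains this agreement.

## References

[1] Bauschke, H. H., Dao, M. N., Noll, D., and Phan, H. M., *Proximal point algorithm, Douglas–Rachford algorithm and alternating projections: a case study*, arXiv:1501.06603, 2015.

[2] Bochnak, J., Coste, M., and Roy, M.-F., *Real Algebraic Geometry*, Springer, 1998.

[3] Bonettini, S., and Ruggiero, V., *On the convergence of primal-dual hybrid gradient algorithms for total variation image restoration*, J. Math. Imaging Vision 44, 2012.

[4] Brezis, H., *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

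[5] Chambolle, A., and Pock, T., *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision 40, 2011.

[6] Davis, D., and Yin, W., *Convergence rate analysis of several splitting schemes*, arXiv:1406.4834, 2014.

[7] Esser, E., Zhang, X., and Chan, T., *A General Framework for a Class of First Order Primal-Dual Algorithms for TV Minimization*, preprint, August 2009.

[8] França, G., Robinson, D. P., and Vidal, R., *ADMM and accelerated ADMM as continuous dynamical systems*, ICML, 2018.

[9] He, B., You, Y., and Yuan, X., *On the convergence of primal-dual hybrid gradient algorithm*, SIAM J. Imaging Sci. 7, 2014.

[10] He, B., and Yuan, X., *On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers*, Numer. Math. 130, 2015.

[11] Kang, S., and Yang, H., *Local Second-Order Limit Dynamics of the Alternating Direction Method of Multipliers for Semidefinite Programming*, arXiv:2602.20103, 2026.

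[12] Lessard, L., Recht, B., and Packard, A., *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. 26, 2016.

[13] Lions, P.-L., and Mercier, B., *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal. 16, 1979.

[14] Lu, H., *An $O(s^r)$-resolution ODE framework for understanding discrete-time algorithms and applications to the linear convergence of minimax problems*, Math. Program. 194, 2022.

[15] Lu, H., and Yang, J., *On the Infimal Sub-differential Size of Primal-Dual Hybrid Gradient Method and Beyond*, arXiv:2206.12061, 2022.

[16] Nan, T., Iyengar, G., Kroer, C., and Das Gupta, S., *AltGDA Achieves Global $O(1/T)$ Ergodic Convergence in Matrix Games*, arXiv:2609.32995, 2026.

[17] Nochetto, R. H., Savaré, G., and Verdi, C., *A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations*, Comm. Pure Appl. Math. 53, 2000.

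[18] Peypouquet, J., and Sorin, S., *Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time*, J. Convex Anal. 17, 2010.

[19] Zames, G., and Falb, P. L., *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control 6, 1968.

[20] Zhu, M., and Chan, T. F., *An Efficient Primal-Dual Hybrid Gradient Algorithm for Total Variation Image Restoration*, UCLA CAM Report 08-34, 2008.
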